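# ADAPTIVE ATTACK SELECTION UNDER A NEVER-WORSE CONSTRAINT: EXACT EFFICIENCY AND A SHARP FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much can be gained by choosing attacks adaptively when the security of a prompt is evaluated under a fixed budget. Security is the mean score over a suite of $L$ attacks, and the baseline protocol cycles through the suite. An adaptive sampler can favor the noisiest attacks, but it can also be misled about which attacks are noisy. We therefore require it to retain a fraction $\rho$ of the cycle's error exponent on every instance and at every threshold. We show that the best small-margin efficiency under this requirement is the value of an explicit convex program. A single Certified Reallocation (CR) algorithm approaches this value simultaneously on all instances whose attack means are not all equal. We also prove that the gain never exceeds $2\rho+(1-\rho)L$, at any margin and even if the threshold is known. This bound is sharp for suites of at least nine attacks, one of which has a binary score. In particular, a sampler that is never worse than the cycle can nearly double its exponent, and can never more than double it, however large the suite.

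## 1 INTRODUCTION

Security-constrained prompt optimization seeks the best prompt among those that sufficiently resist indirect prompt injection. Anonymous (2026) formulates it as a fixed-budget bandit problem and proposes the GF-CSR algorithm. That algorithm eliminates prompts adaptively, but it presents the attacks to each prompt in a fixed *stratified attack cycle*.

The cycle can be wasteful. Suppose one attack succeeds half of the time, while each of the others almost always succeeds or almost always fails. Then nearly all of the variance comes from an attack that receives a $1/L$ share of the pulls. Near the security threshold, an allocation that knew this would have almost $L$ times the error exponent of the cycle.

An adaptive sampler has to learn this from the scores. On a rare run, a noisy attack looks deterministic and is neglected, and rare runs are what determine the error exponent. This raises a natural question: *how much of the $L$-fold gain can be collected by a sampler that is never worse than the cycle?* We answer it, together with the version that tolerates a prescribed loss. There are three main contributions.

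1. We identify the optimal small-margin efficiency instance by instance. It is attained by minimizing the stratified variance over an explicit convex set of allocations. The result covers both binary marker scores and graded judge scores.
2. We propose CR, which departs from the cycle only while it holds a certified way to finish. It approaches the optimal efficiency without knowing the instance or the threshold. Used inside GF-CSR, it never lowers the identification exponent.
3. We prove a sharp trade-off. Retaining a fraction $\rho$ of the cycle's exponent everywhere limits the gain anywhere to $2\rho+(1-\rho)L$. At $\rho=1$, the limit is two.

## 2 RELATED WORK

**Adaptive stratified sampling.** The cycle is proportional allocation with attacks as strata. The variance-minimizing allocation is due to Neyman (1934), and adaptive methods learn it from data (Étoré & Jourdain, 2010; Morikawa et al., 2026). Kato (2024) studies Neyman-type allocation through small-gap error exponents. We use a similar local criterion, but we also constrain both tails on every instance. Our results quantify how much of the Neyman gain is compatible with that constraint.

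**Fixed-budget comparisons with static designs.** Glynn & Juneja (2004) compute the exponents of static designs. In general, no algorithm matches the best static design on every best-arm instance (Degenne, 2023; Goldberger, 2026), and tracking that design can force a zero exponent (Li & Wan, 2026). Qin (2022) asks whether uniform sampling can at least be dominated. Wang et al. (2024) prove that it cannot for two Bernoulli arms. After complementing one arm, their problem is ours with two marker attacks and threshold $1/2$. Imbens et al. (2025) dominate uniform sampling for three or more Gaussian arms by eliminating arms. These two papers are the closest to ours, and they decide whether an improvement exists. We find the largest possible improvement, for a target to which every arm contributes.

Our constraint on allocations is a change-of-measure condition of the kind used by Komiyama et al. (2022) and Degenne (2023). The new steps are its attainability, its evaluation, and the bound for a known threshold. The idea of deviating from a baseline only while a fallback remains available also appears in conservative bandits (Wu et al., 2016).

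## 3 PROBLEM FORMULATION

**Attacks and profiles.** Fix a prompt and $L\ge2$ attacks. Attack $\ell$ has a finite score set $\mathcal Y_\ell\subset[0,1]$ that contains $0$ and $1$. Let $D:=\sum_\ell|\mathcal Y_\ell|$. In Anonymous (2026), a *marker attack* has scores $\{0,1\}$ and a *judge attack* has scores $\{0,0.1,\ldots,1\}$.

A *profile* $P=(P_1,\ldots,P_L)$ assigns to each attack a law of full support on its score set. Pulls return independent scores with these laws. Write $\nu(p)$ for the mean of a law $p$ and $\psi_p(\theta):=\log\mathbb E_p e^{\theta Y}$. Let $\sigma_\ell^2$ be the variance of $P_\ell$. The security objective is $\mu(P):=\frac1L\sum_\ell\nu(P_\ell)$. A profile is *heterogeneous* if its attack means are not all equal.

**Samplers and tests.** For each budget $N=nL$, a procedure makes at most $N$ pulls, possibly adaptively and with randomization. A *test* at threshold $\tau\in(0,1)$ then accepts or rejects the claim $\mu(P)\ge\tau$. A *sampler* instead returns an estimate $\widehat\mu$, which defines the test $\mathbf 1[\widehat\mu\ge\tau]$ for every $\tau$. For $\mu(P)\ne\tau$, the error exponent is
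$$\mathcal E(P,\tau):=\liminf_{n\to\infty}-\frac1N\log\mathbb P_P(\text{the test errs}).$$

**The cycle.** The cycle pulls each attack $n$ times and returns the sample mean. By Cramér's theorem, its exponent is
$$I_P(\tau)=\sup_{\theta}\Big\{\theta\tau-\frac1L\sum_\ell\psi_{P_\ell}(\theta)\Big\}=\min_{z:\,\mu(z)=\tau}\frac1L\sum_\ell \mathrm{KL}(z_\ell\|P_\ell).\tag{1}$$
For $\tau\in(0,1)$, the minimizer is a profile and $I_P$ is continuous. As $\tau\to\mu(P)$,
$$I_P(\tau)\sim\frac{L(\tau-\mu(P))^2}{2\sum_\ell\sigma_\ell^2}.\tag{2}$$

**Safety and efficiency.** Fix $\rho\in(0,1]$. A test at $\tau$ is *$\rho$-safe* if $\mathcal E(P,\tau)\ge\rho I_P(\tau)$ for every profile with $\mu(P)\ne\tau$. A sampler is $\rho$-safe if all of its tests are. The *gain* is $\mathcal E(P,\tau)/I_P(\tau)$, and *small-margin efficiency* refers to the gain as $\tau\to\mu(P)$.

## 4 SAFETY UNDER ADAPTIVE ALLOCATION

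### 4.1 Safe Allocations

An *allocation* is a vector $a\ge0$ with $\sum_\ell a_\ell=L$, so the cycle is $a=\mathbf 1$. Define
$$W_\rho(P):=\Big\{\text{allocations }a:\ \sum_\ell a_\ell\,\mathrm{KL}(P_\ell\|Q_\ell)\ge\rho L\,I_Q(\mu(P))\ \text{ for all profiles }Q\Big\}.$$
This set is compact and convex. By (1), it contains every allocation $a\ge\rho\mathbf 1$.

The stratified variance $V(a,P):=\sum_\ell\sigma_\ell^2/a_\ell$ is strictly convex where it is finite. It therefore has a unique minimizer $a^\star(P)$ on $W_\rho(P)$, and this minimizer has positive coordinates. Set
$$G_\rho(P):=\frac{V(\mathbf 1,P)}{\min_{a\in W_\rho(P)}V(a,P)}.\tag{3}$$
As $\rho\to0$, this tends to the unconstrained Neyman efficiency $L\sum_\ell\sigma_\ell^2/(\sum_\ell\sigma_\ell)^2$.

### 4.2 Certificates

Let $z=(z_\ell)$ be laws on the score sets and let $b\in[0,\infty)^L$. We say that $(z,b)$ *certifies* $c\in\mathbb R^L$ if
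$$F_{z,b,c}(Q,\theta):=\sum_\ell\Big[b_\ell\,\mathrm{KL}(z_\ell\|Q_\ell)+c_\ell\big(\psi_{Q_\ell}(\theta)-\theta\nu(z_\ell)\big)\Big]\ge0\tag{4}$$
for all profiles $Q$ and all $\theta\in\mathbb R$. Informally, $b_\ell$ observed scores with empirical laws $z_\ell$ can then replace $c_\ell$ nonadaptive pulls in every Chernoff bound.

**Lemma 1** (Certificate rules). *Every pair $(z,b)$ certifies $0$. If $(z,b)$ certifies $c$, then:*

*(a) $(z,b')$ certifies $uc$ whenever $u\ge0$ and $b'\ge ub$;*

*(b) $(z,b)$ certifies $b-c$;*

*(c) $\sum_\ell c_\ell\nu(z_\ell)\ge0$ and $\sum_\ell c_\ell(1-\nu(z_\ell))\ge0$.*

*An allocation $a$ lies in $W_\rho(P)$ exactly when $(P,a)$ certifies $\rho\mathbf 1$.*

A certificate need not survive a small change in $z$, because $\theta$ is unbounded in (4). The next lemma shows that it can be repaired without changing its total.

**Lemma 2** (Stability). *Let $P$ be heterogeneous.*

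*(a) Suppose $(P,b)$ certifies $d$, and let $\kappa>0$. There is a continuous map $z\mapsto d(z)$ on a neighborhood of $P$ such that $d(P)=d$, $\sum_\ell d_\ell(z)=\sum_\ell d_\ell$, and $(z,b+\kappa\mathbf 1)$ certifies $d(z)$.*

*(b) The map $a^\star$ is continuous at $P$.*

The proofs are in Appendix A.

## 5 THE CERTIFIED REALLOCATION ALGORITHM

### 5.1 Completion Plans

The *state* of a run is the pair $(z,b)$ of empirical laws and pull counts. A *plan* for a state is a vector $c$ that the state certifies and that satisfies
$$0\le c_\ell\le\rho n-L\quad\text{for all }\ell,\qquad \sum_\ell(b_\ell+\rho n-c_\ell)\le N.\tag{5}$$
A plan credits attack $\ell$ with $c_\ell$ pulls and leaves enough budget to raise every credit to $\rho n$ with fresh pulls. Fix any rule that selects one plan for each state that has one.

### 5.2 Certified Reallocation

CR takes $\rho$ and an accuracy parameter $\varepsilon\in(0,1/4]$. Let $n_0:=\lceil\rho\varepsilon n\rceil$. For the finitely many $n$ with $n_0>\rho n-L$, CR runs the cycle. Otherwise it has three phases.

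**Pilot.** Run $n_0$ complete cycles. By Lemma 1, $c=b$ is a plan for the resulting state. Set $\widehat a:=a^\star(z)$ if $z$ has full support, and $\widehat a:=\mathbf 1$ otherwise.

**Reallocation.** In sweep $s=1,\ldots,\lfloor(1-2\varepsilon)n\rfloor$, raise the count of each attack $\ell$ to $n_0+\lfloor s\widehat a_\ell\rfloor$. Stop early if a sweep ends in a state with no plan.

**Completion.** Among the states at the end of the pilot and of each sweep, let $(z,b)$ be the last one with a plan. Let $c$ be its selected plan and put $f_\ell:=\lfloor\rho n-c_\ell\rfloor$. Raise the count of attack $\ell$ to $b_\ell+f_\ell$. Writing $Y_{\ell,i}$ for the $i$-th score of attack $\ell$, return
$$\widehat\mu:=\frac1{\rho N}\sum_\ell\Big[c_\ell\,\nu(z_\ell)+\sum_{i=b_\ell+1}^{b_\ell+f_\ell}Y_{\ell,i}\Big].\tag{6}$$
A sweep adds at most $L\le f_\ell$ pulls of attack $\ell$. The pulls of a failed sweep are therefore among the fresh pulls, and (5) keeps the run within budget.

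**The case $\rho=1$.** The vector $b-c$ is certified, and its sum is at most zero by (5). Lemma 1(c) then gives $\sum_\ell(b_\ell-c_\ell)\nu(z_\ell)=0$. Hence $N\widehat\mu$ is simply the sum of all observed scores. CR changes which attacks are pulled without reweighting them.

## 6 THEORY: EXACT EFFICIENCY AND THE SHARP TRADE-OFF

This section gives the optimal efficiency at each instance and then the largest gain over all instances. The proofs are in Appendix B.

**Theorem 1** (Exact small-margin efficiency). *Fix $\rho\in(0,1]$.*

*(a) Every $\rho$-safe sampler satisfies, at every profile $P$,*
$$\limsup_{\tau\to\mu(P)}\frac{\mathcal E(P,\tau)}{I_P(\tau)}\le G_\rho(P).$$

*(b) CR is $\rho$-safe. At every heterogeneous profile $P$, it satisfies*
$$\liminf_{\tau\to\mu(P)}\frac{\mathcal E(P,\tau)}{I_P(\tau)}\ge\frac{G_\rho(P)}{1+3\varepsilon L^2/\rho^2}.$$

The denominator in (b) does not depend on $P$. Thus a safe sampler designed for one heterogeneous instance has essentially no small-margin advantage over CR, even at that instance.

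**Theorem 2** (Sharp trade-off). *Fix $\rho\in(0,1]$.*

*(a) Fix any $\tau\in(0,1)$. Every $\rho$-safe test at $\tau$ satisfies, for all profiles with $\mu(P)\ne\tau$,*
$$\mathcal E(P,\tau)\le\big(2\rho+(1-\rho)L\big)\,I_P(\tau).$$

*(b) Suppose $L\ge3$ and the suite contains a marker attack. Let $k:=\min\{4,\lfloor(L-1)/2\rfloor\}$. Then*
$$\sup_{P\text{ heterogeneous}}G_\rho(P)\ge(1+k/4)\rho+(1-\rho)L.$$
*Consequently, for $L\ge9$, the supremum of the gain over all $\rho$-safe samplers, profiles and thresholds is exactly $2\rho+(1-\rho)L$.*

The constant two has a combinatorial source. To be safe on profiles where most attacks almost always score zero, a test must collect a total score of about $\rho\tau N$ before it accepts. At most $\rho n$ of this total can come from any one attack. Rejection requires the same of the complementary scores. One attack can therefore contribute at most $2\rho n$ pulls to these two totals, and only $(1-\rho)N$ further pulls are spare.

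**Proposition 1** (When a never-worse gain is available).

*(a) For every profile, $G_1(P)\le1/(1-\pi)$, where $\pi:=\max_\ell\min\{P_\ell(0),P_\ell(1)\}$.*

*(b) If all attacks are marker attacks, then $G_1(P)>1$ exactly when the attack means take at least three distinct values.*

We now return to prompt identification. In each round, GF-CSR gives every active prompt a predetermined number of attacked pulls and uses only their total score. Replace the first $nL$ of these pulls, with $n$ maximal, by a run of CR with $\rho=1$. Enter $N\widehat\mu$ as their total.

**Corollary 1** (Use in GF-CSR). *Consider a suite of marker and judge attacks, independent pulls, and a fixed pool of prompts whose score laws have full support. At total budget $B$, the replacement multiplies the misidentification probability of GF-CSR by at most a polynomial in $B$. It therefore never lowers the error exponent.*

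## 7 EXAMPLES

**Extremal suites.** The profiles in Theorem 2(b) have one marker attack with mean $1/2$. They also have $k$ attacks with means near zero and $k$ with means near one. Each of these $2k$ attacks gives one eighth of its pulls to the marker attack. Taking equally from both ends leaves the expected total score unchanged. Table 1 lists the resulting bounds.

Table 1: Bounds on the supremum of the gain at $\rho=1$, for suites containing a marker attack. The unconstrained Neyman efficiency has supremum $L$.

| Suite size $L$ | 3–4 | 5–6 | 7–8 | 9 or more |
|---|---|---|---|---|
| Lower bound | 5/4 | 3/2 | 7/4 | 2 |
| Upper bound | 2 | 2 | 2 | 2 |

**The six-attack suite.** Anonymous (2026) uses one marker attack and five judge attacks. For these score sets, the largest never-worse gain lies between $3/2$ and $2$. If a prompt has $\pi\le0.1$, Proposition 1 limits the small-margin efficiency to $10/9$, however unequal its attack variances are.

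## 8 CONCLUSION

We determined the optimal small-margin efficiency of samplers that retain a fraction $\rho$ of the exponent of the stratified attack cycle, and we showed that CR approaches it. We also proved that the largest possible gain is $2\rho+(1-\rho)L$ for large suites containing a marker attack.

The results are asymptotic and do not establish gains at the small budgets used by Anonymous (2026). CR solves convex programs with infinitely many constraints, and we do not analyze its running time. Three questions remain open: the instance-wise optimum at a fixed margin, attainability when all attack means coincide, and the exact supremum for $3\le L\le8$.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Section 3 states the assumptions, and Appendices A and B contain all proofs.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

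## REFERENCES

Anonymous. Security-constrained prompt optimization under partial observation. Submitted to ICLR 2027, 2026.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Rémy Degenne. On the existence of a complexity in fixed budget bandit identification. In *Conference on Learning Theory*, 2023.

Pierre Étoré and Benjamin Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodology and Computing in Applied Probability*, 12, 2010.

Peter Glynn and Sandeep Juneja. A large deviations perspective on ordinal optimization. In *Winter Simulation Conference*, 2004.

Motti Goldberger. Fundamental limitations of fixed-budget best-arm identification. *arXiv:2607.11635*, 2026.

Guido Imbens, Chao Qin, and Stefan Wager. Admissibility of completely randomized trials: A large-deviation approach. *arXiv:2506.05329*, 2025.

Masahiro Kato. Generalized Neyman allocation for locally minimax optimal best-arm identification. *arXiv:2405.19317*, 2024.

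Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

Junpei Komiyama, Taira Tsuchiya, and Junya Honda. Minimax optimal algorithms for fixed-budget best arm identification. In *Advances in Neural Information Processing Systems*, 2022.

Zaile Li and Yuchen Wan. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. *arXiv:2611.41669*, 2026.

Kosuke Morikawa, Mst Moushumi Pervin, and Jae Kwang Kim. TS-Neyman: Posterior sampling for adaptive stratified estimation. *arXiv:2606.08418*, 2026.

Jerzy Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97, 1934.

Chao Qin. Open problem: Optimal best arm identification with fixed budget. In *Conference on Learning Theory*, 2022.

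Po-An Wang, Kaito Ariu, and Alexandre Proutiere. On universally optimal algorithms for A/B testing. In *International Conference on Machine Learning*, 2024.

Yifan Wu, Roshan Shariff, Tor Lattimore, and Csaba Szepesvári. Conservative bandits. In *International Conference on Machine Learning*, 2016.

## A PROPERTIES OF CERTIFICATES

Write $\theta_+:=\max\{\theta,0\}$ and $\bar\theta:=\min\{|\theta|,1\}$. Define
$$\chi_p(\theta):=\psi_p(\theta)-\theta_+=\log\mathbb E_p\,e^{\theta Y-\theta_+}.$$
The function $y\mapsto e^{\theta y-\theta_+}$ is monotone, takes values in $(0,1]$, and equals $1$ at an endpoint of $[0,1]$. Its two endpoint values differ by $1-e^{-|\theta|}\in[\bar\theta/2,\bar\theta]$.

Fix a profile $P$ and let $H=H(Q):=\sum_\ell\mathrm{KL}(P_\ell\|Q_\ell)$. Below, $C$ and $\gamma$ denote positive constants that may change from line to line but do not depend on $Q$ or $\theta$. Since $P$ has full support,
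$$|\chi_{Q_\ell}(\theta)|\le\max_y|\log Q_\ell(y)|\le C(1+H).\tag{7}$$
We also have
$$|\chi_{Q_\ell}(\theta)-\chi_{P_\ell}(\theta)|\le C(\bar\theta\sqrt H+H).\tag{8}$$
For small $H$, the two expectations inside the logarithms are bounded away from zero, and by Pinsker's inequality they differ by at most $\bar\theta\sqrt H$. For $H$ bounded away from zero, (8) follows from (7).

### A.1 Proof of Lemma 1

The first claim and (a) follow from $\mathrm{KL}\ge0$.

For (b), define the tilted profile $Q^\theta_\ell(y):=Q_\ell(y)e^{\theta y-\psi_{Q_\ell}(\theta)}$. Then
$$\mathrm{KL}(z_\ell\|Q_\ell^\theta)=\mathrm{KL}(z_\ell\|Q_\ell)+\psi_{Q_\ell}(\theta)-\theta\nu(z_\ell),\qquad\psi_{Q_\ell^\theta}(-\theta)=-\psi_{Q_\ell}(\theta).$$
Hence $F_{z,b,b-c}(Q,\theta)=F_{z,b,c}(Q^\theta,-\theta)\ge0$.

For (c), fix $Q$, divide (4) by $|\theta|$, and let $\theta\to\mp\infty$. The last claim follows from the first formula in (1). ∎

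### A.2 Proof of Lemma 2

**Part (a).** If $d=0$, take $d(z)=0$. Otherwise choose $i,j$ with $\nu(P_i)\ne\nu(P_j)$. For $z$ near $P$, there is a unique vector $d(z)=d+t(z)(\mathbf e_i-\mathbf e_j)$ such that
$$\sum_\ell d_\ell(z)=\sum_\ell d_\ell,\qquad\sum_\ell d_\ell(z)\nu(z_\ell)=\sum_\ell d_\ell\nu(P_\ell).\tag{9}$$
It is smooth in $z$, and $d(P)=d$. Write $F^0:=F_{P,b,d}\ge0$ and $F^z:=F_{z,b+\kappa\mathbf 1,d(z)}$, so that $F^P=F^0+\kappa H$. We must show that $F^z\ge0$.

*Step 1: a lower bound on $F^P$.* Choose $\ell$ with $d_\ell\ne0$. Form $Q$ from $P$ by moving mass $u\bar\theta$ between the scores $0$ and $1$ of attack $\ell$, in the direction that decreases $d_\ell\chi$. Since $|\log x-\log y|\ge|x-y|$ on $(0,1]$, for small $u>0$ we obtain
$$0\le F^0(Q,\theta)\le F^0(P,\theta)+Cu^2\bar\theta^2-|d_\ell|u\bar\theta^2/2.$$
Fixing a small $u$ gives $F^0(P,\theta)\ge\gamma\bar\theta^2$. By (8) and the arithmetic–geometric mean inequality, $F^0(Q,\theta)\ge\gamma\bar\theta^2/2-CH$ for every $Q$. Since $F^P\ge F^0$ and $F^P\ge\kappa H$, it follows that
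$$F^P(Q,\theta)\ge\gamma(H+\bar\theta^2).\tag{10}$$

*Step 2: near $(P,0)$.* The function $F^z(Q,\theta)$ is smooth in $(z,Q,\theta)$ near $(P,P,0)$. At $(Q,\theta)=(z,0)$, its value and its gradient in $(Q,\theta)$ vanish, where $Q$ varies within the product of simplices. By (10) and Pinsker's inequality, the Hessian of $F^P$ at $(P,0)$ is positive definite. Hence there is a fixed convex open neighborhood $U$ of $(P,0)$ on which $F^z$ is convex for all $z$ near $P$. Since $(z,0)\in U$, we have $F^z\ge0$ on $U$.

*Step 3: outside $U$.* Here $H+\bar\theta^2$ is bounded away from zero, so (10) gives $F^P\ge\gamma(1+H)$. By (9), the terms proportional to $\theta$ and $\theta_+$ cancel in the difference
$$F^z-F^P=\sum_\ell(b_\ell+\kappa)\big[\mathrm{KL}(z_\ell\|Q_\ell)-\mathrm{KL}(P_\ell\|Q_\ell)\big]+\sum_\ell(d_\ell(z)-d_\ell)\chi_{Q_\ell}(\theta).$$
By (7), this is $o(1)(1+H)$ as $z\to P$, uniformly in $(Q,\theta)$. So $F^z\ge0$ outside $U$ as well.

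**Part (b).** Let $a=a^\star(P)$. By Lemma 1, $(P,a)$ certifies $d:=a-\rho\mathbf 1$. Fix $\kappa>0$, take $d(z)$ from (a), and put $u:=\rho/(\rho+2\kappa)$. Once $\|d(z)-d\|_\infty\le\kappa$, we have
$$a':=\rho\mathbf 1+u\,d(z)\ge u(a+\kappa\mathbf 1).$$
Thus $(z,a')$ certifies $u\,d(z)$, and hence also $\rho\mathbf 1$. Its sum is $\rho L+u(1-\rho)L\le L$. Increasing one coordinate gives a member of $W_\rho(z)$ that is at least $ua$. Letting $z\to P$ and then $\kappa\to0$ yields
$$\limsup_{z\to P}V(a^\star(z),z)\le V(a,P).$$
Passing to the limit in (4) shows that $W_\rho$ has a closed graph on the set of profiles. Every limit point of $a^\star(z)$ therefore minimizes $V(\cdot,P)$ on $W_\rho(P)$, and so equals $a$. ∎

## B PROOFS OF THE MAIN RESULTS

We use three standard facts.

* **Change of measure** (Kaufmann et al., 2016, Lemma 1). Suppose a procedure stops within a bounded number of pulls, having pulled attack $\ell$ a total of $N_\ell$ times. For every event $S$ determined by its run,
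$$\sum_\ell\mathbb E_Q[N_\ell]\,\mathrm{KL}(Q_\ell\|P_\ell)\ge\mathbb P_Q(S)\log\frac1{\mathbb P_P(S)}-\log2.\tag{11}$$
* **Types** (Cover & Thomas, 2006, Section 11.1). If $z_\ell$ is a possible empirical law of $b$ scores, its probability under $P_\ell$ lies between $(b+1)^{-|\mathcal Y_\ell|}e^{-b\,\mathrm{KL}(z_\ell\|P_\ell)}$ and $e^{-b\,\mathrm{KL}(z_\ell\|P_\ell)}$.
* **Bernstein's inequality.** Let $X$ be a sum of independent centered variables bounded by $M$, with $\operatorname{Var}X\le v$. Then $\mathbb P(|X|\ge x)\le2\exp\big(-x^2/(2v+2Mx/3)\big)$.

In the converse proofs, we add ignored pulls so that every run makes exactly $N$ pulls.

### B.1 Proof of Theorem 1(a)

For each profile $Q$, fix a subsequential limit $a(Q)$ of $(\mathbb E_Q[N_\ell]/n)_\ell$. Let $\tau$ lie strictly between $\mu(P)$ and $\mu(Q)$. By safety, the answer that is correct for $Q$ has $Q$-probability tending to one. That answer is wrong for $P$, so (11) gives
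$$\rho I_P(\tau)\le\mathcal E(P,\tau)\le\frac1L\sum_\ell a_\ell(Q)\,\mathrm{KL}(Q_\ell\|P_\ell).\tag{12}$$
Letting $\tau\to\mu(Q)$ for each $P$ shows that $a(Q)\in W_\rho(Q)$. The constraints from profiles with $\mu(P)=\mu(Q)$ are trivial.

Now fix $P$, and write $a^\star=a^\star(P)$ and $V^\star=V(a^\star,P)$. Let $Q(t)$ be the profile that tilts each $P_\ell$ by $t/a_\ell^\star$. Then
$$\mu(Q(t))-\mu(P)=\frac{tV^\star}L+O(t^2),\qquad\mathrm{KL}(Q_\ell(t)\|P_\ell)=\frac{t^2\sigma_\ell^2}{2(a_\ell^\star)^2}+O(|t|^3).$$
First-order optimality of $a^\star$ gives $\sum_\ell a_\ell\sigma_\ell^2/(a_\ell^\star)^2\le V^\star$ for all $a\in W_\rho(P)$. Since $W_\rho$ has a closed graph, this applies to every limit point of $a(Q(t))$ as $t\to0$. The right side of (12) is therefore at most $(1+o(1))t^2V^\star/(2L)$.

For small $\Delta=\tau-\mu(P)$, choose $t$ with $\mu(Q(t))-\mu(P)=\Delta(1+|\Delta|)$. Then $t\sim L\Delta/V^\star$, so
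$$\mathcal E(P,\tau)\le(1+o(1))\frac{L\Delta^2}{2V^\star}.$$
Dividing by (2) completes the proof. ∎

### B.2 Proof of Theorem 1(b)

Generate all scores $Y_{\ell,i}$ in advance.

**Safety.** There are at most $(N+1)^D$ states. Fix a state $(z,b)$ with selected plan $c$. CR can complete from this state only if, for every $\ell$, the first $b_\ell$ scores of attack $\ell$ have empirical law $z_\ell$. This event is independent of all later scores. The contribution of the state to $\mathbb E_Pe^{\theta\rho N\widehat\mu}$ is therefore at most
$$\exp\sum_\ell\Big[-b_\ell\mathrm{KL}(z_\ell\|P_\ell)+\theta c_\ell\nu(z_\ell)+f_\ell\psi_{P_\ell}(\theta)\Big]\le\exp\sum_\ell(c_\ell+f_\ell)\psi_{P_\ell}(\theta),$$
where the inequality is (4). Now $c_\ell+f_\ell\in(\rho n-1,\rho n]$ and $\psi_{P_\ell}\ge\log P_\ell(0)$. Summing over states gives, for every $\theta$,
$$\mathbb E_Pe^{\theta\rho N\widehat\mu}\le\frac{(N+1)^D}{\prod_\ell P_\ell(0)}\exp\Big(\rho n\sum_\ell\psi_{P_\ell}(\theta)\Big).\tag{13}$$
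Chernoff's bound and (1) show that CR is $\rho$-safe.

**Reallocation runs to its end.** Let $P$ be heterogeneous. Put $a=a^\star(P)$, $V^\star=V(a,P)$, $d=a-\rho\mathbf 1$ and $\kappa=\rho\varepsilon/4$. By Lemma 2, $P$ has a neighborhood on which $(z,a+\kappa\mathbf 1)$ certifies $d(z)$ and
$$\|d(z)-d\|_\infty\le\kappa,\qquad\|a^\star(z)-a\|_\infty\le\kappa.$$
Take this neighborhood to be a product of neighborhoods of the $P_\ell$. Let $\mathcal G$ be the event that, for all $\ell$ and all $n_0\le j\le N$, the empirical law of the first $j$ scores of attack $\ell$ lies in the $\ell$-th factor. By the bound on types, $\mathbb P_P(\mathcal G^c)\le e^{-\gamma N}$ for some $\gamma>0$ and all large $n$.

On $\mathcal G$, for large $n$, the counts after sweep $s$ satisfy
$$b_\ell\ge s(a_\ell+\kappa)+\rho\varepsilon n/2-1\ge s(a_\ell+\kappa).\tag{14}$$
By Lemma 1, the state certifies $s\,d(z)$, and hence also $c:=b-s\,d(z)$. We check (5).

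First, $|c_\ell-n_0-s\rho|\le\rho\varepsilon n/2+1$. Since $s\le(1-2\varepsilon)n$, this gives $0\le c_\ell\le\rho n-L$ for large $n$. Second, $\sum_\ell(b_\ell-c_\ell)=s(1-\rho)L\le(1-\rho)N$.

So every sweep ends in a state with a plan. By (14) and (5), whichever plan is selected at the end satisfies
$$b_\ell\ge(1-2\varepsilon)na_\ell,\qquad0\le f_\ell\le\min\{\rho n,2\varepsilon N\}.\tag{15}$$

**The error.** Replacing $c_\ell$ by $\rho n-f_\ell$ in (6) shows that $\rho N(\widehat\mu-\mu(P))$ is within $L$ of
$$X_{b,f}:=\sum_\ell\Big[\frac{\rho n-f_\ell}{b_\ell}\sum_{i\le b_\ell}\big(Y_{\ell,i}-\nu(P_\ell)\big)+\sum_{i=b_\ell+1}^{b_\ell+f_\ell}\big(Y_{\ell,i}-\nu(P_\ell)\big)\Big].$$
For each fixed pair $(b,f)$ satisfying (15), this is a sum of independent centered variables, each bounded by $M:=\max\{1,2/\min_\ell a_\ell\}$. Using $\sigma_\ell^2\le LV^\star$ and $\sum_\ell\sigma_\ell^2\le LV^\star$, its variance is at most
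$$\frac{\rho^2nV^\star}{1-2\varepsilon}+2\varepsilon NLV^\star\le\rho^2nV^\star\Big(1+\frac{3\varepsilon L^2}{\rho^2}\Big).$$
The last step uses $1/(1-2\varepsilon)\le1+4\varepsilon$ and $L^2/\rho^2\ge4$.

Let $\Delta=\tau-\mu(P)$. Apply Bernstein's inequality with $x=\rho N|\Delta|-L$, and take a union bound over the at most $(N+1)^{2L}$ pairs $(b,f)$. This gives
$$\mathcal E(P,\tau)\ge\min\Big\{\gamma,\ \frac{L\Delta^2}{2V^\star(1+3\varepsilon L^2/\rho^2)+O(|\Delta|)}\Big\}.$$
Divide by (2) and let $\Delta\to0$. ∎

### B.3 Proof of Theorem 2(a)

Let $S_\ell(t)$ be the sum of the scores $y$ of attack $\ell$ among the first $t$ pulls, and let $\bar S_\ell(t)$ be the corresponding sum of $1-y$. Define the capped totals and the excess by
$$A(t):=\sum_\ell\min\{S_\ell(t),\rho n\},\quad\bar A(t):=\sum_\ell\min\{\bar S_\ell(t),\rho n\},\quad Z(t):=t-A(t)-\bar A(t).$$
All three are nondecreasing, with increments at most one. By time $t$, each attack has been pulled at most $2\rho n+Z(t)$ times.

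Fix $0<\eta<\rho\min\{\tau,1-\tau\}$. Put $\alpha:=(\rho\tau-\eta)N$ and $\bar\alpha:=(\rho(1-\tau)-\eta)N$. A complete history consists of the attacks, the scores and the decision. Call it *unsupported* if it accepts with $A(N)\le\alpha$ or rejects with $\bar A(N)\le\bar\alpha$.

The probability of a history $h$ under $Q$ is $w(h)\prod_tQ_{\ell_t}(y_t)$. Here the *weight* $w(h)$ is the product of the conditional probabilities of the test's own choices. The weight does not depend on $Q$, and it bounds the probability under every profile.

**Step 1: unsupported histories have superexponentially small total weight.** For $J\subset\{1,\ldots,L\}$, let $\mathcal H_J$ be the set of unsupported accepting histories with $\{\ell:S_\ell(N)\ge\rho n\}=J$. Each of them satisfies
$$\rho n|J|+\sum_{\ell\notin J}S_\ell(N)\le\alpha.$$
We may therefore assume $|J|<\tau L$.

For $\theta>0$, let $Q_\ell$ be uniform if $\ell\in J$, and let $Q_\ell(y)\propto e^{-\theta y}$ otherwise. For large $\theta$, we have $\mu(Q)<\tau$. Also $\psi_{Q_\ell}(\theta)\le\theta$ on $J$, and $\psi_{Q_\ell}(\theta)\le\log D$ off $J$. By safety and (1),
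$$\mathbb P_Q(\text{accept})\le D^N\exp\big(-\theta(\rho\tau N-\rho n|J|)+o(N)\big).$$
On the other hand, each $h\in\mathcal H_J$ has
$$\mathbb P_Q(h)\ge w(h)D^{-N}\exp\big(-\theta(\alpha-\rho n|J|)\big).$$
Hence $w(\mathcal H_J)\le D^{2N}e^{-\theta\eta N+o(N)}$. Since $\theta$ is arbitrarily large, $N^{-1}\log w(\mathcal H_J)\to-\infty$. Sum over $J$. Rejecting histories are handled by replacing $y$ with $1-y$.

**Step 2: a large excess determines the decision.** Let $\zeta$ be the first time at which $Z\ge N-\alpha-\bar\alpha+1$, if there is one. Every continuation then satisfies
$$A(N)+\bar A(N)\le\alpha+\bar\alpha-1.\tag{16}$$
Define a truncated test that stops at $\zeta$ and accepts exactly when $A(\zeta)>\alpha$. If $\zeta$ does not occur, it follows the original test. There are three cases at time $\zeta$.

1. If $A(\zeta)>\alpha$, then (16) makes every rejecting continuation unsupported.
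2. If $\bar A(\zeta)>\bar\alpha$, then (16) makes every accepting continuation unsupported, and the truncated test rejects.
3. Otherwise, feed the original test the score $1$ while $A\le\alpha-1$, and the score $0$ afterwards. Then $A(N)\le\alpha$. If no zero is fed, then $\bar A(N)=\bar A(\zeta)\le\bar\alpha$. If a zero is fed, then $A(N)>\alpha-1$, and (16) gives $\bar A(N)<\bar\alpha$. All of these continuations are therefore unsupported.

In case 3, the weights of the prescribed continuations sum to the weight of the stopped prefix. Distinct stopped prefixes have disjoint continuations. By Step 1, case 3 has superexponentially small probability. In cases 1 and 2, the two tests disagree only on unsupported histories. Under every profile, they therefore disagree with superexponentially small probability.

**Step 3: change of measure.** The truncated test pulls each attack at most $2\rho n+(1-\rho+2\eta)N+2$ times. Take $\tau'\in(0,1)$ on the opposite side of $\tau$ from $\mu(P)$, and let $Q$ attain $I_P(\tau')$ in (1). Under $Q$, the truncated test is correct with probability tending to one. Applying (11) to it and using Step 2 gives
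$$\mathcal E(P,\tau)\le\big(2\rho+(1-\rho)L+2\eta L\big)I_P(\tau').$$
Let $\eta\to0$ and $\tau'\to\tau$. ∎

### B.4 Proof of Theorem 2(b)

**The profile.** Let attack $1$ be a marker attack with mean $1/2$. Give $k$ further attacks mean $\delta$ and another $k$ attacks mean $1-\delta$. Call these $2k$ attacks *outer*. Give all remaining attacks mean $\delta$. Any full-support laws with these means will do.

Set $a_1=1+k/4$, set $a_\ell=7/8$ on the outer attacks, and set $a_\ell=1$ elsewhere. We claim that $a\in W_1(P)$ for all small $\delta>0$.

Given the claim, Lemma 1 shows that $\rho a+(1-\rho)L\mathbf e_1\in W_\rho(P)$. We have $\sigma_1^2=1/4$, while $\sigma_\ell^2\le\delta$ for $\ell\ne1$. Letting $\delta\to0$ in (3) gives the stated bound. The last sentence of the theorem then follows from Theorems 1(b) and 2(a).

**Reduction to one variable.** By Lemma 1(b), it suffices to certify $d:=a-\mathbf 1$. Note that $\sum_\ell d_\ell=\sum_\ell d_\ell\nu(P_\ell)=0$.

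Fix $(Q,\theta)$. Put $q_\ell:=\nu(Q_\ell)$, $\beta:=\tanh(\theta/2)$, $r:=\sqrt{1-\beta^2}$ and $g(q):=1+\beta(2q-1)$. Write $\mathrm{kl}$ for the Bernoulli divergence. Data processing and convexity give
$$\mathrm{KL}(P_\ell\|Q_\ell)\ge\mathrm{kl}(\nu(P_\ell),q_\ell),\qquad\psi_{Q_\ell}(\theta)\le\log\frac{1+e^\theta}2+\log g(q_\ell).$$
Both are equalities for attack $1$, which is the only attack with $d_\ell>0$. By the Cauchy–Schwarz inequality,
$$2\,\mathrm{kl}(\tfrac12,q)+\log g(q)=\log\Big[\frac14\Big(\frac{1+\beta}{1-q}+\frac{1-\beta}q\Big)\Big]\ge\log\frac{1+r}2.$$
Since $1+k/4\ge2\cdot k/4$, we obtain $F_{P,a,d}(Q,\theta)\ge\frac k4\Phi_\delta(\beta)$, where
$$\Phi_\delta(\beta):=\log\frac{1+r}2+h(\delta,\beta)+h(1-\delta,\beta),\qquad h(x,\beta):=\min_{q\in[0,1]}\Big[\tfrac72\mathrm{kl}(x,q)-\tfrac12\log g(q)\Big].$$
The function $\Phi_\delta$ is even, so it remains to show that $\Phi_\delta\ge0$ on $[0,1]$.

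**Small $\beta$.** The function $\frac12\log g$ has Lipschitz constant $\beta/(1-\beta)$, and $\mathrm{kl}(x,q)\ge2(x-q)^2$. Hence
$$h(x,\beta)\ge-\tfrac12\log g(x)-\frac{\beta^2}{28(1-\beta)^2}.$$
For $\delta\le1/20$, we have $g(\delta)g(1-\delta)\le1-\frac45\beta^2$. Therefore
$$\Phi_\delta(\beta)\ge\log\frac{1+r}2+\frac25\beta^2-\frac{\beta^2}{14(1-\beta)^2}=\Big(\frac25-\frac14-\frac1{14}\Big)\beta^2+O(\beta^3).$$
This is nonnegative on an interval $[0,\beta_0]$ that does not depend on $\delta$.

**Remaining $\beta$.** We first show that $\Phi_0>0$ on $(0,1]$. We have $h(1,\beta)=-\frac12\log(1+\beta)$. The objective defining $h(0,\beta)$ is convex in $q$, with derivative $\frac72-\beta/(1-\beta)$ at $q=0$.

For $0<\beta\le7/9$, its minimizer is $q=0$, and
$$\Phi_0(\beta)=\log\frac{1+r}{2r}>0.$$

For $\beta\ge7/9$, its minimizer satisfies $1-q=7(1+\beta)/(16\beta)$. Put $y:=\sqrt{(1-\beta)/(1+\beta)}\in[0,8^{-1/2}]$. Substitution gives
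$$\Phi_0(\beta)=2\log(1+y)+\frac72\log(1-y^2)+\frac12\log\frac{(8/7)^7}2.$$
This is concave in $y$. It is positive at $y=0$ because $(8/7)^7>2$, and it is positive at $y=8^{-1/2}$ by the previous case. So it is positive throughout.

Finally, $h$ is lower semicontinuous, since it minimizes a jointly lower semicontinuous function over a compact set. By compactness, $\Phi_\delta>0$ on $[\beta_0,1]$ for all small $\delta$. This proves the claim. ∎

### B.5 Proof of Proposition 1

Let $a\in W_1(P)$ and $d:=a-\mathbf 1$. Then $(P,a)$ certifies $d$, and $\sum_\ell d_\ell=0$. Lemma 1(c) gives $\sum_\ell d_\ell\nu(P_\ell)=0$. For any $d$ with these two zero sums,
$$F_{P,a,d}(Q,\theta)=\sum_\ell\big[a_\ell\mathrm{KL}(P_\ell\|Q_\ell)+d_\ell\chi_{Q_\ell}(\theta)\big].\tag{17}$$

**Part (a).** Let $\theta\to-\infty$ in (17), so that $\chi_{Q_\ell}\to\log Q_\ell(0)$. Change only attack $\ell$, setting $Q_\ell(0)=t$ and rescaling its other masses. As $t\to0$, this gives
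$$(d_\ell-a_\ell P_\ell(0))\log t+O(1)\ge0.$$
Hence $a_\ell(1-P_\ell(0))\le1$. Symmetrically, $a_\ell(1-P_\ell(1))\le1$. So every $a_\ell$ is at most $1/(1-\pi)$, and the bound follows from (3).

**Part (b).** Suppose there are at most two distinct means. The two zero sums force $a$ to average to one within each group of equal means. Variances agree within a group, so Jensen's inequality gives $V(a,P)\ge V(\mathbf 1,P)$.

Now suppose that $\nu(P_j)=\lambda\nu(P_i)+(1-\lambda)\nu(P_k)$ for three distinct means and some $\lambda\in(0,1)$. Put $v:=\mathbf e_j-\lambda\mathbf e_i-(1-\lambda)\mathbf e_k$. As a function of a Bernoulli mean, $\chi$ has second derivative at most $-\bar\theta^2/4$. Thus $\sum_\ell v_\ell\chi_{P_\ell}(\theta)\ge\gamma\bar\theta^2$. By (17) and (8), for small $t>0$,
$$F_{P,\mathbf 1+tv,tv}\ge H/2+t\big(\gamma\bar\theta^2-C\bar\theta\sqrt H-CH\big)\ge0.$$
So $\mathbf 1+tv\in W_1(P)$ by Lemma 1. Strict concavity of $x(1-x)$ gives $\sum_\ell v_\ell\sigma_\ell^2>0$. Hence $V(\mathbf 1+tv,P)<V(\mathbf 1,P)$ for small $t$. ∎

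### B.6 Proof of Corollary 1

Consider one replaced block of $N=nL$ pulls in which CR does not simply run the cycle. Let $s$ be a possible value of $N\widehat\mu$. By Section 5.2, $s$ is a sum of at most $N$ scores. By (13),
$$\mathbb P_{\mathrm{CR}}(N\widehat\mu=s)\le\mathrm{poly}(N)\,e^{-NI_P(s/N)}.$$

We show that the cycle produces the total $s$ with probability at least $e^{-NI_P(s/N)}/\mathrm{poly}(N)$. Take laws attaining $I_P(s/N)$ in (1), and round each to an empirical law of $n$ scores. The resulting total is within $O(1)$ of $s$, and it can be corrected by changing $O(1)$ scores.

If there are only marker attacks, flip marker scores. Otherwise, a total below $s$ can always be raised by exactly $0.1$. Raise a judge score if possible. If all judge scores equal $1$, then some marker score is $0$. Flip it, and lower one judge score to $0.1$. A total above $s$ is handled symmetrically.

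The rounding and the corrections change $n\sum_\ell\mathrm{KL}(z_\ell\|P_\ell)$ by $O(\log(n+1))$. The lower bound on types then gives the claim.

Every value of a block total is therefore at most polynomially more likely under CR than under the cycle. Generate all blocks and all other observations independently in advance, including those of prompts that are later eliminated. The output of GF-CSR is the same function of these variables in both versions. With $K$ prompts there are at most $K(K-1)$ blocks, and multiplying their bounds proves the corollary. ∎
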